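\documentclass[aps,onecolumn,amssymb,amsmath,nofootinbib]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EM}{\mathcal{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{The sharp trade-off between error and failure in incoherent conversions of random pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}


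\begin{abstract}
Cunden, Facchi, Florio and Gramegna showed that, with probability tending to one, no incoherent operation converts a uniformly random $n$-dimensional pure state into an independent one. We determine how much error and how much risk of failure this obstruction withstands as $n\to\infty$. The least infidelity of a deterministic conversion is asymptotic, in probability, to $\kappa(\log\log n)/n$, where $\kappa\in(0.159,0.205)$ is the mean of a Brownian functional. A failure probability $q\leq n^{-a}$, with $a>1/2$, does not lower this threshold. For $n^{-1/2}\ll q\ll1$ the least infidelity has order $(nq)^{-2}$, and we identify its limit law. We also prove the conjecture of the same authors on the maximal probability of exact conversion, and evaluate its limit distribution function in closed form: it is $1-\sqrt{(1-p)/(1+p)}$. The results hold for incoherent, strictly incoherent and dephasing covariant operations.
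\end{abstract}

\maketitle

\section{Introduction}

In a quantum resource theory, two states chosen at random may well be unrelated: neither can be prepared from the other by free operations. Nielsen~\cite{Nielsen} conjectured that this is the typical situation for bipartite entanglement in high dimension. Cunden, Facchi, Florio and Gramegna~\cite{CFFG} proved the corresponding statement for coherence. If $\psi$ and $\psi'$ are independent uniform pure states in dimension $n$, the probability that an incoherent operation maps $\psi$ to $\psi'$ tends to zero. Jain, Kwan and Michelen~\cite{JKM} later bounded this probability by $O((n/\log n)^{-1/16})$, in the paper in which they settled Nielsen's conjecture.

These theorems exclude conversions that are exact and never fail. They say nothing about a protocol that misses its target by a tiny amount. For exact protocols that may fail, the authors of~\cite{CFFG} conjectured on numerical evidence that the best success probability $\Pi$ converges in law to an infimum of infinitely many ratios built from two Poisson processes. Some related quantities have been understood since. The analogue of $\Pi$ for entanglement across an unbalanced bipartition tends to one~\cite{JKM}. So does the variant defined by the largest components of uniform probability vectors, while the variant with unsorted components has an exactly known law~\cite{CCGO}. To our knowledge the conjecture itself has remained open, the conjectured law has not been computed, and the unavoidable error of a conversion between random states has not been determined.

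Here we find how far the theorem of~\cite{CFFG} can be strengthened in both directions. Let $\eps_n(q)$ be the least infidelity with which $\psi$ can be converted into $\psi'$ by an incoherent protocol that fails with probability at most $q$. We prove that, as $n\to\infty$,
\be
\begin{array}{lll}
\eps_n(q)\sim\dfrac{\kappa}{n}\log\log\min\Bigl\{\sqrt n,\dfrac1{q\sqrt n}\Bigr\}&\text{in probability},&\text{if }0\leq q\ll n^{-1/2},\\[3mm]
(nq)^2\,\eps_n(q)\to\Xi&\text{in distribution},&\text{if }n^{-1/2}\ll q\ll1,\\[1mm]
P\bigl(\eps_n(q)=0\bigr)\to\sqrt{\dfrac q{2-q}},&&\text{if $q\in(0,1)$ is fixed}.
\end{array}
\label{eq:summary}
\ee
The constant $\kappa$ and the strictly positive random variable $\Xi$ are defined in terms of Brownian motion. At $q=0$, the first line says that generic incomparability survives an error $\kappa'(\log\log n)/n$ for every $\kappa'<\kappa$, and for no $\kappa'>\kappa$. This error is forced by the \emph{largest} components of the two states, whereas the proof in~\cite{CFFG} uses only the smallest ones. The smallest components take over when $q$ passes $n^{-1/2}$. The third line settles the conjecture.

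Section~\ref{sec:resource} defines the protocols and gives a formula for the least error between two given pure states. Section~\ref{sec:random} states the estimates that we need on the two ends of a random probability vector. The three lines of~\eqref{eq:summary} are proved in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} discusses related problems. The proofs of the estimates are in the appendices.

\section{Approximate conversions in the resource theories of coherence}
\label{sec:resource}

\subsection{Free protocols, failure and error}

Fix an orthonormal basis $\ket1,\dots,\ket n$, and let $\Dec$ be the map that deletes the off-diagonal entries of a matrix. We use the same symbol for a unit vector and for its projection. As in~\cite{CFFG}, we treat three classes of channels~\cite{BCP,WY,CG}. An \emph{incoherent operation} (IO) has Kraus operators $K_\alpha$ with at most one nonzero entry in each column. For a \emph{strictly incoherent operation} (SIO) the same is also required of the rows. A \emph{dephasing covariant incoherent operation} (DIO) is a channel that commutes with $\Dec$.

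\begin{mydef}
An IO or SIO \emph{protocol} is a map $\EM(\cdot)=\sum_{\alpha\in\mathcal A}K_\alpha(\cdot)K_\alpha^\dagger$, where $\{K_\alpha\}$ is a Kraus representation of the corresponding type and $\mathcal A$ is a subset of the outcomes. A DIO \emph{protocol} is a completely positive, trace nonincreasing map $\EM$ that commutes with $\Dec$.
\end{mydef}

The map $\EM$ describes the successful runs, which occur with probability $\tr\EM(\psi)$. An SIO protocol belongs to both of the other classes.

\begin{mydef}
For pure states $\psi,\psi'$ and $0\leq q<1$, the \emph{least error at failure probability $q$} is
\be
\eps(q):=\inf\Bigl\{1-\frac{\bra{\psi'}\EM(\psi)\ket{\psi'}}{\tr\EM(\psi)}\ :\ \tr\EM(\psi)\geq1-q\Bigr\},
\ee
where $\EM$ ranges over the protocols of a given class.
\end{mydef}

The protocol may depend on both states. We shall see that the three classes give the same value. Throughout, $p:=1-q$ and $x_+:=\max\{x,0\}$.

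\subsection{Majorization and a formula for the least error}

Let $a_1\leq\dots\leq a_n$ and $b_1\leq\dots\leq b_n$ be the diagonal entries of $\psi$ and $\psi'$ in \emph{increasing} order. We assume that they are positive, as they almost surely are for random states. Put
\[
A_k:=a_1+\dots+a_k,\qquad B_k:=b_1+\dots+b_k,\qquad A_0=B_0=0 .
\]
The following is the known majorization criterion.

\begin{thm}[\cite{DBG,WY,Zhu,Regula}]
\label{thm:maj}
In each of the classes IO, SIO and DIO, there is a channel mapping $\psi$ to $\psi'$ if and only if $B_k\leq A_k$ for all $k$.
\end{thm}

Consider the greatest convex function on $[0,1]$ whose graph passes on or below the points $(B_k,A_k)$, $0\leq k\leq n$. Let $\rho_j$ be its slope on $[B_{j-1},B_j]$. Then $0<\rho_1\leq\dots\leq\rho_n$, and
\be
\sum_{j\leq k}\rho_jb_j\leq A_k,\qquad\text{with equality if $k=n$ or $\rho_k<\rho_{k+1}$.}
\label{eq:contact}
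\ee
The first slope is
\be
\rho_1=\Pi:=\min_{1\leq k\leq n}\frac{A_k}{B_k},
\ee
the maximal probability of an exact conversion~\cite{Vidal,Zhu}. Write $\av x:=\sum_jb_jx_j$ for the average of a vector $x$, so that $\av\rho=1$. For $r\geq0$ define
\be
g(r):=\av{(r-\rho)_+}=\max_{0\leq k\leq n}(rB_k-A_k),\qquad
f(r):=\av{(\rho-r)_+}=g(r)+1-r.
\label{eq:fg}
\ee
The second expression for $g$ follows from~\eqref{eq:contact}, the maximum being attained at $k=\#\{j:\rho_j<r\}$. The function $g$ is convex and $1$-Lipschitz, with $g(0)=0$. The function $f$ decreases strictly from $1$ to $0$ on $[0,\rho_n]$.

\begin{prop}
\label{prop:formula}
Let $c\in(0,\rho_n]$ solve $f(c)=q$, and put $h_j:=\sqrt{\min\{\rho_j,c\}}$, so that $\av{h^2}=p$. For each of the classes IO, SIO and DIO,
\be
p\,\eps(q)=\av{h^2}-\av h^2 .
\label{eq:formula}
\ee
In particular, $\eps(q)=0$ if and only if $\Pi\geq p$.
\end{prop}

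For $q=0$ this is the coherence analogue of a theorem of Vidal, Jonathan and Nielsen~\cite{VJN} on entanglement, and we borrow their intermediate state. Entanglement conversions with both error and failure were studied in~\cite{KDS}; we do not use the expression given there. The orthogonality relations that we use for DIO are those of~\cite{CG,Regula}.

\begin{proof}
Permutations and diagonal unitaries are free, so we may take $\ket\psi=\sum_i\sqrt{a_i}\ket i$ and $\ket{\psi'}=\sum_j\sqrt{b_j}\ket j$. We must show that the best fidelity is $\av h^2/p$.

The sequence $(\rho_jb_j)$ is nondecreasing. By~\eqref{eq:contact} and Theorem~\ref{thm:maj}, an SIO maps $\psi$ to $\sum_j\sqrt{\rho_jb_j}\ket j$. Follow it by a two-outcome diagonal measurement whose successful Kraus operator has entries $h_j/\sqrt{\rho_j}\leq1$. This protocol succeeds with probability $p$ and has fidelity $\av h^2/p$.

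For the converse, let $\EM$ be a protocol with $s:=\tr\EM(\psi)\geq p$. We claim that there are a vector $z\geq0$ and a doubly substochastic matrix $T$ such that
\be
\sum_jz_j=s,\qquad\sum_{j\leq k}z_j\leq A_k\ \text{ for all }k,\qquad
\bra{\psi'}\EM(\psi)\ket{\psi'}\leq\Bigl(\sum_j\sqrt{z_j(Tb)_j}\Bigr)^2 .
\label{eq:claim}
\ee

\emph{The class IO.} Let $y^\alpha$ list the squared moduli of the entries of $K_\alpha\psi$ in increasing order. Fix $k<n$, and let $Q$ project onto the span of the $\ket i$ with $i>k$. There is a projection $Q_\alpha$ onto the span of at most $n-k$ basis vectors such that $Q_\alpha K_\alpha Q=K_\alpha Q$. Summing over all outcomes and using $\sum_\alpha K_\alpha^\dagger K_\alpha=\mathbb I$,
\[
\|Q\psi\|^2=\sum_\alpha\langle Q_\alpha K_\alpha\psi|K_\alpha Q\psi\rangle
\leq\Bigl(\sum_\alpha\|Q_\alpha K_\alpha\psi\|^2\Bigr)^{1/2}\|Q\psi\| .
\]
Hence $1-A_k\leq\sum_\alpha\sum_{j>k}y^\alpha_j$, that is, $\sum_\alpha\sum_{j\leq k}y_j^\alpha\leq A_k$. Take $z=\sum_{\alpha\in\mathcal A}y^\alpha$ and $T=\mathbb I$. The rearrangement and Minkowski inequalities give the last part of~\eqref{eq:claim}:
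\[
\bra{\psi'}\EM(\psi)\ket{\psi'}\leq\sum_{\alpha\in\mathcal A}\Bigl(\sum_j\sqrt{b_jy^\alpha_j}\Bigr)^2\leq\Bigl(\sum_j\sqrt{b_jz_j}\Bigr)^2 .
\]

\emph{The class DIO.} Take Kraus operators $K_\alpha$ of $\EM$ and form the vectors $v_{ij}=(\bra jK_\alpha\ket i)_\alpha$. Commutation with $\Dec$ gives $v_{ij}\perp v_{ij'}$ for $j\neq j'$, and $v_{ij}\perp v_{i'j}$ for $i\neq i'$. We have $\bra{\psi'}\EM(\psi)\ket{\psi'}=\|v\|^2$, where $v=\sum_{ij}\sqrt{a_ib_j}\,v_{ij}$. Choose a unit vector $e$ with $\langle e|v\rangle=\|v\|$. Put $T_{ij}=|\langle e|v_{ij}\rangle|^2/\|v_{ij}\|^2$, with $T_{ij}=0$ if $v_{ij}=0$. By Bessel's inequality, $T$ is doubly substochastic. Let $t_i=\sum_j\|v_{ij}\|^2=\tr\EM(\ket i\bra i)\leq1$ and $z_i=a_it_i$. Then $\sum_iz_i=\tr\EM(\Dec(\psi))=s$, and
\[
\|v\|\leq\sum_i\sqrt{a_i}\sum_j\|v_{ij}\|\sqrt{T_{ij}b_j}\leq\sum_i\sqrt{z_i(Tb)_i}.
\]
This proves~\eqref{eq:claim} in both cases.

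The matrix $T$ is entrywise dominated by a convex combination of permutation matrices. Since $h$ and $b$ are nondecreasing, $\sum_jh_j(Tb)_j\leq\av h$. The weights $w_j=1/h_j-1/\sqrt c$ are nonnegative and nonincreasing. They depend on $j$ only through $\rho_j$, and vanish when $\rho_j\geq c$. Summation by parts, \eqref{eq:claim} and~\eqref{eq:contact} therefore give
\[
0\leq\sum_jz_jw_j\leq\sum_ja_jw_j=\av{\rho w}=\av{h^2w}=\av h-\frac p{\sqrt c}.
\]
By the Cauchy--Schwarz inequality and $s\geq p$, the fidelity is at most
\[
\frac1s\Bigl(\sum_j\frac{z_j}{h_j}\Bigr)\Bigl(\sum_jh_j(Tb)_j\Bigr)
\leq\Bigl(\frac1{\sqrt c}+\frac{\av h-p/\sqrt c}{s}\Bigr)\av h\leq\frac{\av h^2}p .
\]
Finally, $h$ is constant exactly when $c\leq\rho_1$, that is, when $q\geq f(\rho_1)=1-\Pi$.
\end{proof}

We shall use~\eqref{eq:formula} in two integral forms. For $x,x_0>0$, Taylor's formula reads
\[
(\sqrt x-\sqrt{x_0})^2=\frac{\sqrt{x_0}}2\Bigl(\int_0^{x_0}(r-x)_+\frac{dr}{r^{3/2}}+\int_{x_0}^\infty(x-r)_+\frac{dr}{r^{3/2}}\Bigr).
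\]
We put $x=h_j^2$ and average, noting that $\av{(h^2-r)_+}=(f(r)-q)_+$ and $\av{(r-h^2)_+}=\max\{g(r),r-p\}$. The last quantity equals $g(r)$ for $r\leq c$. The choice $x_0=c$ gives
\be
p\,\eps(q)=\frac{\sqrt c}2\int_0^cg(r)\frac{dr}{r^{3/2}}-\av{\sqrt c-h}^2,\qquad 0\leq\av{\sqrt c-h}\leq\frac{g(c)}{\sqrt c}.
\label{eq:form1}
\ee
For $x_0=1$, put $Z:=\av{(h-1)^2}=2(1-\av h)-q$. Then
\be
p\,\eps(q)=Z-\frac{(Z+q)^2}4,\qquad Z=Z_-+Z_+,
\label{eq:form2}
\ee
where
\be
Z_-:=\frac12\int_0^1\max\{g(r),r-p\}\frac{dr}{r^{3/2}},\qquad
Z_+:=\frac12\int_1^\infty(f(r)-q)_+\frac{dr}{r^{3/2}} .
\ee

\section{Random pure states}
\label{sec:random}

From now on $\psi$ and $\psi'$ are independent and have the unitarily invariant distribution in dimension $n$. We write $\eps_n(q)$ and $\Pi_n$ to show the dimension. The diagonal of $\psi$ is uniform on the simplex. By R\'enyi's representation~\cite{Renyi}, we may take
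\be
a_j=\frac1{V_n}\sum_{i=1}^j\frac{X_i}{n-i+1},\qquad V_j:=X_1+\dots+X_j,
\label{eq:renyi}
\ee
where the $X_i$ are independent exponential variables of mean $1$. The same formula gives $b_j$ in terms of an independent copy $X'_i,V'_j$.

We use the standard symbols $O_P$ and $o_P$ as $n\to\infty$. The letter $C$ denotes a \emph{random} variable $C\geq1$ that is $O_P(1)$. It may change from line to line, and does not depend on running variables such as $k,t,x,y,L$. The letter $\beta$ denotes a standard Brownian motion.

The behaviour of $g$ below $r=1$ is governed by the smallest components. Define
\be
G(y):=\sup_{t\geq0}\Bigl(\sqrt2\int_0^t\beta(s)\,ds-\frac{yt^2}2\Bigr),\qquad y>0 .
\label{eq:G}
\ee

\begin{prop}
\label{prop:small}
Let $\eta=\eta_n\in(0,1]$ be a deterministic sequence, and put $g_n(y):=n^2\eta^3g(1-\eta y)$.
\begin{itemize}
\item[(i)] For $0\leq k\leq n$ and $0\leq y\leq1/\eta$, with $t=k\eta^2$,
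\be
n^2\eta^3\bigl((1-\eta y)B_k-A_k\bigr)\leq C\bigl(t^{4/3}+t^{5/3}\bigr)-\frac{yt^2}2 .
\label{eq:smallk}
\ee
\item[(ii)] We have $g_n(y)\leq Cy^{-2}$ for $1/2\leq y\leq1/\eta$, and
\be
\int_0^{1-L\eta}g(r)\frac{dr}{r^{3/2}}\leq\frac C{L(n\eta)^2}\qquad\text{for }1\leq L\leq\frac1{2\eta}.
\label{eq:tail}
\ee
\item[(iii)] If $\eta\to0$ and $\eta\sqrt n\to\infty$, then for each fixed $L\geq1$ the function $g_n$ converges in distribution to $G$, in the uniform norm on $[1/2,L]$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:small}. The behaviour of $f$ above $r=1$ is governed by the largest components, and a different Gaussian process appears. Define
\be
Y(t):=t\int_t^\infty\frac{\beta(s)}{s^2}\,ds,\qquad
\Psi(x):=\sup_{0\leq t\leq1}\Bigl(\sqrt2\,Y(t)-x\,t\log\frac{\e}t\Bigr),\quad x\in\mathbb R,
\label{eq:Psi}
\ee
where $Y(t)$ and $t\log(\e/t)$ are extended by $0$ at $t=0$. The function $\Psi$ is nonnegative, nonincreasing and $1$-Lipschitz.

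\begin{prop}
\label{prop:large}
Fix $\gamma\in(0,1)$. For each $n$, the states can be coupled with a copy $\Psi_n$ of $\Psi$ so that the following hold with probability tending to one. First, $f(r)=0$ for $r\geq1+C/\log n$. Second, for all $x\geq0$,
\be
\Psi_n\bigl((1+\gamma)x+C\bigr)-\frac{C\log n}{\sqrt n}\leq\sqrt n\,f\Bigl(1+\frac x{\sqrt n}\Bigr)\leq\Psi_n\bigl((1-\gamma)x-C\bigr)+\frac{C\log n}{\sqrt n}.
\label{eq:sandwich}
\ee
\end{prop}

The first assertion is a quantitative form of~\cite[Theorem~6]{CCGO}. The iterated logarithm and the constant in~\eqref{eq:summary} come from the next lemma.

\begin{lem}
\label{lem:ergodic}
The constant
\be
\kappa:=\frac12\,\E\sup_{t\geq0}\bigl(Y(t)-t\bigr)
\label{eq:kappa}
\ee
satisfies $\frac1{2\pi}\leq\kappa\leq\frac18+\frac1{4\pi}$. Almost surely, $\sup_{x>0}x\Psi(x)<\infty$ and
\be
\lim_{R\to\infty}\frac1{\log\log R}\int_0^R\Psi(x)\,dx=2\kappa .
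\label{eq:ergodic}
\ee
\end{lem}

Proposition~\ref{prop:large} and Lemma~\ref{lem:ergodic} are proved in Appendices~\ref{app:large} and~\ref{app:ergodic}.

\section{The least error between random states}
\label{sec:results}

By Proposition~\ref{prop:formula}, every statement in this section holds for each of the classes IO, SIO and DIO.

\subsection{The threshold for deterministic and almost deterministic conversions}

\begin{thm}
\label{thm:threshold}
Let $q=q_n\geq0$ satisfy $q\sqrt n\to0$, and put $R_n:=\min\{\sqrt n,1/(q\sqrt n)\}$, with $R_n=\sqrt n$ if $q=0$. Then
\be
\frac{n\,\eps_n(q)}{\log\log R_n}\to\kappa\qquad\text{in probability}.
\ee
In particular,
\be
\lim_{n\to\infty}P\Bigl(\text{some free channel $\EM$ has }\bra{\psi'}\EM(\psi)\ket{\psi'}\geq1-\kappa'\,\frac{\log\log n}n\Bigr)=
\begin{cases}0&\text{if }\kappa'<\kappa,\\1&\text{if }\kappa'>\kappa.\end{cases}
\label{eq:zeroone}
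\ee
\end{thm}

The incomparability theorem of~\cite{CFFG} is the case $\kappa'=0$ of~\eqref{eq:zeroone}. If $q\leq n^{-a}$ for a fixed $a>1/2$, then $\log\log R_n\sim\log\log n$, so such a failure probability leaves the threshold unchanged.

\begin{proof}
Write $R=R_n$ and $\theta=q\sqrt n$. Then $R\to\infty$ and $\theta\leq1/R$. Since $q^2=o(1/n)$, by~\eqref{eq:form2} it suffices to show that $nZ_-=O_P(1)$ and that $nZ_+/\log\log R\to\kappa$ in probability.

Apply Proposition~\ref{prop:small}(ii) with $\eta=n^{-1/2}$ and $L=1$. The integral of $g(r)r^{-3/2}$ over $[0,1-\eta]$ is at most $C/n$. On $[1-\eta,1]$ we have $g\leq g(1-\eta)+\eta\leq C\eta$, so this interval also contributes at most $C/n$. The integral of $(r-p)_+r^{-3/2}$ over $[0,1]$ is $O(q^2)$. Thus $nZ_-=O_P(1)$.

Now fix $\gamma\in(0,1)$ and work on the event of Proposition~\ref{prop:large}. As $f$ vanishes beyond $1+C/\log n$,
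\[
nZ_+=\Bigl(\frac12+o_P(1)\Bigr)J,\qquad J:=\int_0^\infty\Bigl(\sqrt n\,f\Bigl(1+\frac x{\sqrt n}\Bigr)-\theta\Bigr)_+dx .
\]
To bound $J$ from below, keep only the range $x\leq\sqrt R$. By~\eqref{eq:sandwich},
\[
J\geq\int_0^{\sqrt R}\Psi_n\bigl((1+\gamma)x+C\bigr)dx-\sqrt R\Bigl(\theta+\frac{C\log n}{\sqrt n}\Bigr)
\geq\frac1{1+\gamma}\int_0^{\sqrt R}\Psi_n(x)\,dx-O_P(1).
\]
Here we used $\int_0^C\Psi_n\leq C\Psi_n(0)$, together with $\theta\leq1/R$ and $R\leq\sqrt n$.

For the upper bound, note that the integrand of $J$ vanishes for $x\geq C\sqrt n/\log n$. The additive error in~\eqref{eq:sandwich} therefore contributes $O_P(1)$. By Lemma~\ref{lem:ergodic}, $\Psi_n(x)\leq C/x$ for $x>0$. If $\theta>0$, it follows that $(\Psi_n(x)-\theta)_+=0$ for $x\geq C/\theta$. Hence
\[
J\leq\frac1{1-\gamma}\int_{-C}^{CR}\Psi_n(x)\,dx+O_P(1)=\frac1{1-\gamma}\int_0^R\Psi_n(x)\,dx+O_P(1).
\]
In the last step, $[-C,0]$ was removed using the Lipschitz property, and $[R,CR]$ using $\Psi_n(x)\leq C/x$.

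The law of $\Psi_n$ does not depend on $n$, and $\log\log\sqrt R\sim\log\log R$. So~\eqref{eq:ergodic} gives
\[
\frac{2\kappa}{1+\gamma}-o_P(1)\leq\frac J{\log\log R}\leq\frac{2\kappa}{1-\gamma}+o_P(1).
\]
Since $\gamma$ is arbitrary, the first assertion follows. For $q=0$ the optimal protocol of Proposition~\ref{prop:formula} is a channel, which gives~\eqref{eq:zeroone}.
\end{proof}

\subsection{Trading failure for error}

\begin{thm}
\label{thm:tradeoff}
Let $q=q_n\to0$ and $q\sqrt n\to\infty$. Then $(nq)^2\eps_n(q)$ converges in distribution to
\be
\Xi:=\frac12\int_1^\infty G(y)\,dy,
\ee
where $G$ is defined in~\eqref{eq:G}. Almost surely, $0<\Xi<\infty$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:small} with $\eta=q$. By~\eqref{eq:fg}, for each fixed $y\geq1/2$,
\[
\frac{f(1-qy)}q=y+\frac{g_n(y)}{n^2q^4}\to y\qquad\text{in probability}.
\]
Since $f$ is monotone and $f(c)=q$, we get $c=1-qy_n$ with $y_n\to1$ in probability. The subtracted term in~\eqref{eq:form1} is then negligible:
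\[
(nq)^2\av{\sqrt c-h}^2\leq\frac{g_n(y_n)^2}{c\,n^2q^4}=o_P(1).
\]
Fix $L>1$ and split the integral in~\eqref{eq:form1} at $1-Lq$. By Proposition~\ref{prop:small}(iii),
\[
(nq)^2\int_{1-Lq}^cg(r)\frac{dr}{r^{3/2}}=(1+o_P(1))\int_{y_n}^Lg_n(y)\,dy\to\int_1^LG(y)\,dy
\]
in distribution. By~\eqref{eq:tail}, the rest of the integral, multiplied by $(nq)^2$, is at most $C/L$. Moreover $\int_1^Lg_n\leq C$, so the variables $\int_1^LG$ are tight in $L$, and $\Xi$ is finite. Letting $L\to\infty$ proves the convergence.

By scaling, the probability that $\sqrt2\int_0^t\beta>t^2$ tends to $1/2$ as $t\to0$. By Blumenthal's zero--one law, this inequality almost surely holds for some arbitrarily small $t$. Thus $G(2)>0$. As $G$ is nonincreasing, $\Xi\geq G(2)/2>0$.
\end{proof}

Theorems~\ref{thm:threshold} and~\ref{thm:tradeoff} also determine the order of the error at the crossover.

\begin{cor}
If $q\sqrt n$ stays in a compact subset of $(0,\infty)$, then $n\eps_n(q)$ is bounded, and bounded away from zero, in probability.
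\end{cor}

\begin{proof}
Let $\omega=\omega_n\to\infty$ with $\omega=o(\sqrt n)$. We have $\eps_n(\omega q)\leq\eps_n(q)\leq\eps_n(q/\omega)$. By the two theorems, $\omega^{-3}\leq n\eps_n(q)\leq\omega$ with probability tending to one. The sequence $\omega$ may grow arbitrarily slowly.
\end{proof}

\subsection{Closed form for the limit law of the maximal success probability}

It was conjectured in~\cite[Sec.~IV\,C]{CFFG} that $\Pi_n$ converges in distribution to
\[
\Pi^\infty:=\inf_{k\geq1}\frac{V_1+\dots+V_k}{V'_1+\dots+V'_k}.
\]

\begin{thm}
\label{thm:law}
The variable $\Pi_n$ converges in distribution to $\Pi^\infty$, and
\be
P(\Pi^\infty\geq p)=\sqrt{\frac{1-p}{1+p}},\qquad0\leq p\leq1 .
\label{eq:law}
\ee
Consequently $\E\,\Pi_n\to\pi/2-1$, and $P(\eps_n(q)=0)\to\sqrt{q/(2-q)}$ for each fixed $q\in(0,1)$.
\end{thm}

The closest earlier result that we know is Vysotsky's formula $\sqrt{1-t}\,\e^{-t/2}$, $0\leq t\leq 1$, for the probability that $V_1+\dots+V_k\geq tk(k+1)/2$ for all $k$~\cite{Vysotsky}. There the barrier is deterministic. We use Sinai's idea~\cite{Sinai} of cutting a walk into excursions and applying Sparre Andersen's theorem to their areas. That theorem states that a walk with independent, identically distributed, symmetric and continuous steps stays nonnegative for $k$ steps with probability $\binom{2k}k4^{-k}$~\cite[Ch.~XII]{Feller}. Our walk has a drift, but its \emph{finite} excursions are still symmetric.

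\begin{proof}
Fix $p\in(0,1)$. By~\eqref{eq:smallk} with $\eta=1$ and $y=q$,
\[
n^2(pB_k-A_k)\leq2Ck^{5/3}-qk^2/2 .
\]
So the probability that $A_k<pB_k$ for some $k>k_0$ tends to zero as $k_0\to\infty$, uniformly in $n$. For fixed $k$, the representation~\eqref{eq:renyi} gives $n^2A_k\to V_1+\dots+V_k$ almost surely, and likewise for $B_k$. In the limit, ties have probability zero. Letting first $n\to\infty$ and then $k_0\to\infty$, we obtain $P(\Pi_n\geq p)\to P(\Pi^\infty\geq p)$.

Let $N(t)=\#\{j:V_j\leq t\}$ and $N'(t)=\#\{j:pV_j'\leq t\}$. These are independent Poisson processes with rates $1$ and $1/p$. We have the pair of dual identities
\[
\int_0^tN(s)\,ds=\max_{k\geq0}\Bigl(kt-\sum_{j\leq k}V_j\Bigr),\qquad
\sum_{j\leq k}V_j=\max_{t\geq0}\Bigl(kt-\int_0^tN(s)\,ds\Bigr),
\]
and the same pair for $N'$ and the points $pV'_j$. With $S:=N'-N$, they show that
\be
\Pi^\infty\geq p\quad\Longleftrightarrow\quad\int_0^tS(s)\,ds\geq0\ \text{ for all }t\geq0 .
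\label{eq:area}
\ee

The process $S$ is a walk on $\mathbb Z$. It steps up with probability $1/(1+p)$ and down with probability $p/(1+p)$. Its holding times are independent exponential variables of a common rate, independent of the steps. After leaving $0$, it returns with probability $\sigma=2p/(1+p)$. It therefore makes exactly $k$ finite excursions with probability $(1-\sigma)\sigma^k$, and these are followed by one infinite positive excursion. Given their number, the finite excursions are independent and identically distributed.

A finite excursion has as many steps up as down, so it is exactly as likely as its mirror image. Its signed area thus has a symmetric and continuous law. The integral in~\eqref{eq:area} is monotone during each excursion and constant between excursions. Hence~\eqref{eq:area} holds if and only if all partial sums of the areas of the finite excursions are nonnegative. By Sparre Andersen's theorem,
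\[
P(\Pi^\infty\geq p)=\sum_{k\geq0}(1-\sigma)\sigma^k\binom{2k}k4^{-k}=\sqrt{1-\sigma}=\sqrt{\frac{1-p}{1+p}} .
\]
The cases $p=0$ and $p=1$ follow by monotonicity. As $0\leq\Pi_n\leq1$, we get convergence in distribution and convergence of the means. The integral of~\eqref{eq:law} over $[0,1]$ is $\pi/2-1$. The last assertion follows from Proposition~\ref{prop:formula}.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

\subsection{Incoherent unitaries and optimal matching}

The rate $(\log\log n)/n$ is known from optimal matching: it is the order of the mean squared Wasserstein distance between a Gaussian sample on the line and its law~\cite{BL}. The counterpart of a matching here is an incoherent unitary, which only permutes the basis and adjusts phases. The best one pairs the components in order.

\begin{prop}
\label{prop:unitary}
The least infidelity with $\psi'$ that can be reached from $\psi$ by an incoherent unitary is $(\frac12+o_P(1))(\log\log n)/n$.
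\end{prop}

The short proof is in Appendix~\ref{app:unitary}. Together with the bounds on $\kappa$, it shows that general free channels reduce the error by an asymptotic factor $1/(2\kappa)$, which lies between $2.44$ and $\pi$. We have no closed form for $\kappa$. We also stress that Theorem~\ref{thm:threshold} is only asymptotic. Its proof discards terms of order $1/n$, and these need not be small compared with the leading term in dimensions accessible to simulation.

\subsection{Other operations and other ensembles}

Our lower bounds rest on~\eqref{eq:claim}, and we make no claim for the larger class of maximally incoherent operations. For entanglement, the case $q=0$ of~\eqref{eq:formula} holds with the squared Schmidt coefficients in place of the diagonals~\cite{VJN}. The error threshold in Nielsen's problem is therefore determined by the functions $f$ and $g$ of two independent normalized Wishart spectra. The representation~\eqref{eq:renyi} is not available for these spectra, and our estimates do not apply to them.

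\appendix

\section{Proof of Proposition~\ref{prop:small}}
\label{app:small}

Put $m=\eta^{-2}$, so that $t=k/m$, and let
\[
\alpha_k:=\frac1n\sum_{i\leq k}\frac{k-i+1}{n-i+1}\geq\frac{k^2}{2n^2}.
\]
We have $A_n=\alpha_n=1$. For $k<n$, summation by parts in~\eqref{eq:renyi} gives
\be
n^2(A_k-\alpha_k)=\sum_{j\leq k}w_{kj}\Delta_j,\qquad
w_{kj}:=\frac{n(n-k)}{(n-j)(n-j+1)},\qquad\sum_{j\leq k}w_{kj}=k,
\label{eq:abel}
\ee
where
\be
\Delta_j:=\frac{nV_j}{V_n}-j=\frac n{V_n}\Bigl((V_j-j)-\frac jn(V_n-n)\Bigr).
\label{eq:Delta}
\ee

(i) For $l\in\mathbb Z$ and $\lambda>0$, Kolmogorov's maximal inequality gives
\[
P\Bigl(\max_{j\leq2^lm}|V_j-j|>\lambda\sqrt m\,\bigl(2^{l/3}+2^{2l/3}\bigr)\Bigr)\leq\lambda^{-2}2^{-|l|/3}.
\]
Summing over $l$, we find that $\max_{j\leq k}|V_j-j|\leq C\sqrt m\,(t^{1/3}+t^{2/3})$ for all $k$. Also $n/V_n\leq C$ and $(k/n)|V_n-n|\leq C\sqrt k=C\sqrt m\,t^{1/2}$. By~\eqref{eq:abel} and~\eqref{eq:Delta},
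\[
n^2|A_k-\alpha_k|\leq Cm^{3/2}\bigl(t^{4/3}+t^{5/3}\bigr),
\]
and the same holds for $B_k$. For $0\leq r\leq1$ we have $rB_k-A_k\leq|B_k-\alpha_k|+|A_k-\alpha_k|-(1-r)\alpha_k$. Taking $r=1-\eta y$ gives~\eqref{eq:smallk}.

(ii) Maximizing the right side of~\eqref{eq:smallk} over $t\geq0$ gives $g_n(y)\leq C(y^{-2}+y^{-5})$, with a new $C$. This is the first bound. It shows that the interval $[1/2,1-L\eta]$ contributes at most $C(n\eta)^{-2}\int_L^\infty y^{-2}dy$ to~\eqref{eq:tail}. On $[0,1/2]$, convexity gives $g(r)\leq2rg(1/2)\leq Cr/(n^2\eta)$. Since $\eta\leq1/(2L)$, this interval also contributes at most $C/(L(n\eta)^2)$.

(iii) Now $m\to\infty$ and $m/n\to0$. Fix $t_0$. Uniformly in $j\leq k\leq t_0m$, we have $w_{kj}\to1$, $n^2\alpha_k/m^2=t^2/2+o(1)$ and $\Delta_j=V_j-j+o_P(\sqrt m)$. Apply Donsker's theorem to the independent walks $V_j-j$ and $V_j'-j$. By~\eqref{eq:abel}, the left side of~\eqref{eq:smallk}, with $k=\lfloor tm\rfloor$, converges in distribution to
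\[
\sqrt2\int_0^t\beta(s)\,ds-\frac{yt^2}2,
\]
in the uniform norm on $(t,y)\in[0,t_0]\times[1/2,L]$. So the maxima over $t\leq t_0$ converge as functions of $y$. By~\eqref{eq:smallk}, all terms with $t>t_0$ and $y\geq1/2$ are negative, except on an event whose probability tends to zero as $t_0\to\infty$, uniformly in $n$. The same is true of the limit process, because $\int_0^t\beta=o(t^2)$ almost surely as $t\to\infty$. Letting $t_0\to\infty$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:large}}
\label{app:large}

Let $\bar A(k)=1-A_{n-k}$ and $\bar B(k)=1-B_{n-k}$ be the sums of the $k$ largest components. Interpolate them linearly between integers. By~\eqref{eq:fg},
\be
f(r)=\sup_{1\leq t\leq n}\bigl(\bar A(t)-r\bar B(t)\bigr)_+ .
\label{eq:ftop}
\ee
In this appendix we number $X_1,\dots,X_n$ in the reverse order, and $V_j$ denotes the new partial sums. Then~\eqref{eq:renyi} gives $\bar A(t)=U(t)/V_n$, where
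\be
U(t):=\sum_{i=1}^nX_i\min\Bigl\{1,\frac ti\Bigr\}=t\int_t^n\frac{V_{\lfloor s\rfloor}}{s^2}\,ds+\frac tnV_n .
\label{eq:U}
\ee
The right side is the average of $V_{\lfloor s\rfloor}$ under a probability measure on $[t,n]$. The average of $s$ under the same measure is $u(t):=t\log(\e n/t)\geq t$.

By the law of the iterated logarithm, $|V_{\lfloor s\rfloor}-s|\leq Cs^{2/3}$ for $s\geq1$. Hence $|U(t)-u(t)|\leq3Ct^{2/3}$. On $[1,n]$, the function $t^{1/3}\log(\e n/t)$ is at least a fixed multiple of $\log n$, as one sees by treating $t\leq\sqrt n$ and $t>\sqrt n$ separately. Since $n/V_n=1+O_P(n^{-1/2})$, we obtain
\be
|n\bar A(t)-u(t)|+|n\bar B(t)-u(t)|\leq\frac{C\,u(t)}{\log n},\qquad1\leq t\leq n .
\label{eq:rough}
\ee
With~\eqref{eq:ftop}, this proves the first assertion.

The Koml\'os--Major--Tusn\'ady theorem~\cite{KMT} couples $V$ with a Brownian motion $\beta_1$ so that $\max_{j\leq n}|V_j-j-\beta_1(j)|=O_P(\log n)$. The largest oscillation of $\beta_1$ on a unit interval in $[0,n]$ is $O_P(\sqrt{\log n})$. Therefore $|V_{\lfloor s\rfloor}-s-\beta_1(s)|\leq C\log n$ for $s\leq n$. Let $Y_1$ be built from $\beta_1$ as in~\eqref{eq:Psi}. Substituting in~\eqref{eq:U},
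\[
\Bigl|U(t)-u(t)-Y_1(t)-\frac tn\bigl(\beta_1(n)-Y_1(n)\bigr)\Bigr|\leq C\log n .
\]
Here $\beta_1(n)-Y_1(n)=O_P(\sqrt n)$. Moreover $|n\bar A(t)-U(t)|=|n/V_n-1|\,U(t)\leq Cu(t)/\sqrt n$. Make the same construction independently for $\bar B$, with a process $Y_2$. Then $Y:=(Y_1-Y_2)/\sqrt2$ has the law in~\eqref{eq:Psi}, and
\be
\bigl|n\bigl(\bar A(t)-\bar B(t)\bigr)-\sqrt2\,Y(t)\bigr|\leq\frac{C\,u(t)}{\sqrt n}+C\log n,\qquad1\leq t\leq n .
\label{eq:fine}
\ee
Define
\[
\Psi_n(x):=\frac1{\sqrt n}\sup_{0\leq t\leq n}\Bigl(\sqrt2\,Y(t)-\frac{x\,u(t)}{\sqrt n}\Bigr).
\]
By Brownian scaling, $\Psi_n$ is a copy of $\Psi$. By~\eqref{eq:rough}, with probability tending to one, $n\bar B(t)/u(t)\in[1-\gamma,1+\gamma]$ on $[1,n]$. Insert this and~\eqref{eq:fine} in
\[
nf\Bigl(1+\frac x{\sqrt n}\Bigr)=\sup_{1\leq t\leq n}\Bigl(n\bigl(\bar A(t)-\bar B(t)\bigr)-\frac x{\sqrt n}\,n\bar B(t)\Bigr)_+ .
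\]
The upper bound in~\eqref{eq:sandwich} follows at once. For the lower bound we must also discard the range $0\leq t\leq1$ in $\Psi_n$. The argument of $\Psi_n$ is then positive, so this costs at most $\sqrt{2/n}\,\sup_{t\leq1}|Y(t)|\leq C/\sqrt n$. \qed

\section{Proof of Lemma~\ref{lem:ergodic}}
\label{app:ergodic}

\emph{Bounds on $\kappa$.} The derivative $\dot Y(t)=\int_t^\infty s^{-1}d\beta(s)$ is a centred Gaussian process with covariance $1/\max\{t,t'\}$. So $\dot Y(t)=W(1/t)$ for a standard Brownian motion $W$, and
\be
Y(t)=\int_{1/t}^\infty\frac{W(s)}{s^2}\,ds=t\,W(1/t)+\int_{1/t}^\infty\frac{dW(s)}s .
\label{eq:YW}
\ee
Let $\zeta_1,\zeta_2$ be independent standard Gaussian variables. Let $\tau$ be the first time at which $W$ equals $1$, so that $\tau^{-1/2}$ has the law of $|\zeta_1|$. By~\eqref{eq:YW} and the strong Markov property, given $\tau$, the variable $Y(1/\tau)-1/\tau$ is centred Gaussian with variance $1/\tau$. Hence
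\[
2\kappa\geq\E\bigl(Y(1/\tau)-1/\tau\bigr)_+=\E|\zeta_1|\;\E(\zeta_2)_+=\frac1\pi .
\]
In the other direction, $\sup_t(Y(t)-t)\leq\int_0^\infty(\dot Y(t)-1)_+1_{Y(t)\geq t}\,dt$. By~\eqref{eq:YW}, the pair $(\sqrt t\,\dot Y(t),Y(t)/\sqrt t)$ has the law of $(\zeta_1,\zeta_1+\zeta_2)$. With $t=s^2$ we get
\[
2\kappa\leq\E\int_0^\infty2(\zeta_1-s)_+1_{s\leq\zeta_1+\zeta_2}\,ds
=\E\bigl[\zeta_1^2\,1_{\zeta_1>0,\,\zeta_2>0}\bigr]+\E\bigl[(\zeta_1^2-\zeta_2^2)\,1_{-\zeta_1<\zeta_2<0}\bigr]=\frac14+\frac1{2\pi}.
\]

\emph{An ergodic average.} Put $\Phi(\lambda):=\sup_{t\geq0}(\sqrt2\,Y(t)-\lambda t)$ for $\lambda>0$. By scaling, $\E\,\Phi(1)=4\kappa$. The variable $\lambda\Phi(\lambda)$ is obtained from $\Phi(1)$ by replacing $\beta$ with $\lambda\beta(\lambda^{-2}\,\cdot)$. In the time $\log\lambda$, these rescalings form an ergodic flow, since they are the shifts of a stationary Ornstein--Uhlenbeck process. By Birkhoff's theorem, almost surely,
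\[
I(\Lambda):=\int_{\e}^\Lambda\Phi(\lambda)\,d\lambda\sim4\kappa\log\Lambda\qquad\text{as }\Lambda\to\infty .
\]
Integration by parts gives
\[
\int_{\e}^\Lambda\frac{\Phi(\lambda)}{\log\lambda}\,d\lambda=\frac{I(\Lambda)}{\log\Lambda}+\int_{\e}^\Lambda\frac{I(\lambda)}{\lambda\log^2\lambda}\,d\lambda\sim4\kappa\log\log\Lambda .
\]
For fixed $a>0$, the substitution $\lambda=ax\log x$ has $dx=(1+o(1))\,d\lambda/(a\log\lambda)$. Therefore, almost surely,
\be
\int_{\e}^R\Phi(ax\log x)\,dx\sim\frac{4\kappa}a\log\log R .
\label{eq:Phiint}
\ee

\emph{Comparison of $\Psi$ with $\Phi$.} Let $v(t)=t\log(\e/t)$, which is increasing on $[0,1]$. Almost surely, $|\beta(s)|/\sqrt{v(s)}$ is bounded on $(0,1]$ and $\int_1^\infty|\beta(s)|s^{-2}ds$ is finite. By~\eqref{eq:Psi}, there is then a finite random $C$ such that
\[
\sqrt2\,|Y(t)|\leq C\sqrt{v(t)}\quad(t\leq1),\qquad\sqrt2\,|Y(t)|\leq Ct\quad(t\geq1).
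\]
In particular, $\Psi(x)\leq\sup_{v\geq0}(C\sqrt v-xv)=C^2/(4x)$ for $x>0$.

Fix $\gamma\in(0,1)$ and let $x$ be large. If $t\leq1$ and $\sqrt2\,Y(t)>xv(t)$, then $t\leq v(t)\leq C^2/x^2$, and so $\log(\e/t)\geq(2-\gamma)\log x$. This shows that
\[
\Psi(x)\leq\Phi\bigl((2-\gamma)x\log x\bigr).
\]
Next put $\lambda=(2+\gamma)x\log x$ and $t_x=\e\,x^{-2-\gamma}$. Times $t\geq1$ do not contribute to $\Phi(\lambda)$ once $\lambda>C$. On $[t_x,1]$ we have $xv(t)\leq\lambda t$. On $[0,t_x]$ we have $\sqrt2\,Y(t)\leq C\sqrt{v(t_x)}$. As $\Psi\geq0$, it follows that
\[
\Psi(x)\geq\Phi\bigl((2+\gamma)x\log x\bigr)-C\sqrt{v(t_x)} .
\]
The last term is $O(x^{-1-\gamma/2}\sqrt{\log x})$, which is integrable at infinity. By~\eqref{eq:Phiint}, all limit points of the ratio in~\eqref{eq:ergodic} lie between $4\kappa/(2+\gamma)$ and $4\kappa/(2-\gamma)$. Let $\gamma\to0$ along a sequence. \qed

\section{Proof of Proposition~\ref{prop:unitary}}
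\label{app:unitary}

By the rearrangement inequality, the least infidelity is $1-(\sum_j\sqrt{a_jb_j})^2=H^2-H^4/4$, where $H^2=\sum_j(\sqrt{a_j}-\sqrt{b_j})^2$. Number the $X_i$ as in Appendix~\ref{app:large}, and put $M_j=\sum_{i=j}^nX_i/i$. The $j$th largest component of $\psi$ is then $M_j/V_n$. Define $M'_j$ likewise. By the triangle inequality, $\sqrt n\,H$ differs from the square root of
\[
\Sigma:=\sum_j\Bigl(\sqrt{M_j}-\sqrt{M_j'}\Bigr)^2
\]
by at most $|\sqrt{V_n}-\sqrt n|+|\sqrt{V'_n}-\sqrt n|=O_P(1)$. It thus suffices to show that $\Sigma/\log\log n\to1/2$ in probability.

We have $\E(\sqrt{M_j}-\sqrt{\E M_j})^2\leq\Var M_j/\E M_j\leq1/j$, so the indices $j>n/2$ contribute $O_P(1)$. Summation by parts and $|V_i-i|\leq Ci^{2/3}$ give $|M_j-\log(n/j)|\leq Cj^{-1/3}$. Hence $M_j/\log(n/j)\to1$ in probability, uniformly in $j\leq n/2$, and the same holds for $M_j'$. With $d_j=M_j-M_j'$,
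\[
\Sigma=(1+o_P(1))\sum_{j\leq n/2}\frac{d_j^2}{4\log(n/j)}+O_P(1).
\]
Since $\E d_j^2=2/j+O(j^{-2}+n^{-1})$, the last sum has mean $\frac12\log\log n+O(1)$. For $j\leq k$, the increment $d_j-d_k$ is centred and independent of $d_k$, so $\operatorname{Cov}(d_j^2,d_k^2)=\Var(d_k^2)=O(k^{-2})$. The variance of the sum is therefore at most a constant times $\sum_{k\leq n/2}1/(k\log^2(n/k))$, which is bounded. Chebyshev's inequality completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Nielsen} M. A. Nielsen, \emph{Conditions for a class of entanglement transformations}, Phys. Rev. Lett. \textbf{83}, 436 (1999).

\bibitem{CFFG} F. D. Cunden, P. Facchi, G. Florio and G. Gramegna, \emph{Generic aspects of the resource theory of quantum coherence}, Phys. Rev. A \textbf{103}, 022401 (2021); arXiv:2010.06533.

\bibitem{JKM} V. Jain, M. Kwan and M. Michelen, \emph{Entangled states are typically incomparable}, arXiv:2406.03335.

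\bibitem{CCGO} F. D. Cunden, J. Czartowski, G. Gramegna and A. de Oliveira Junior, \emph{Relative volume of comparable pairs under semigroup majorization}, Lett. Math. Phys. \textbf{115}, 79 (2025); arXiv:2410.23196.

\bibitem{BCP} T. Baumgratz, M. Cramer and M. B. Plenio, \emph{Quantifying coherence}, Phys. Rev. Lett. \textbf{113}, 140401 (2014).

\bibitem{WY} A. Winter and D. Yang, \emph{Operational resource theory of coherence}, Phys. Rev. Lett. \textbf{116}, 120404 (2016).

\bibitem{CG} E. Chitambar and G. Gour, \emph{Are incoherent operations physically consistent? A critical examination of incoherent operations}, arXiv:1602.06969.

\bibitem{DBG} S. Du, Z. Bai and Y. Guo, \emph{Conditions for coherence transformations under incoherent operations}, Phys. Rev. A \textbf{91}, 052120 (2015).

\bibitem{Zhu} H. Zhu, Z. Ma, Z. Cao, S.-M. Fei and V. Vedral, \emph{Operational one-to-one mapping between coherence and entanglement measures}, Phys. Rev. A \textbf{96}, 032316 (2017).

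\bibitem{Regula} B. Regula, V. Narasimhachar, F. Buscemi and M. Gu, \emph{Coherence manipulation with dephasing-covariant operations}, Phys. Rev. Research \textbf{2}, 013109 (2020).

\bibitem{Vidal} G. Vidal, \emph{Entanglement of pure states for a single copy}, Phys. Rev. Lett. \textbf{83}, 1046 (1999).

\bibitem{VJN} G. Vidal, D. Jonathan and M. A. Nielsen, \emph{Approximate transformations and robust manipulation of bipartite pure-state entanglement}, Phys. Rev. A \textbf{62}, 012304 (2000).

\bibitem{KDS} T. V. Kondra, C. Datta and A. Streltsov, \emph{Stochastic approximate state conversion for entanglement and general quantum resource theories}, arXiv:2111.12646.

\bibitem{Renyi} A. R\'enyi, \emph{On the theory of order statistics}, Acta Math. Acad. Sci. Hungar. \textbf{4}, 191 (1953).

\bibitem{Vysotsky} V. V. Vysotsky, \emph{The area of exponential random walk and partial sums of uniform order statistics}, J. Math. Sci. \textbf{147}, 6873 (2007).

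\bibitem{Sinai} Ya. G. Sinai, \emph{Distribution of some functionals of the integral of a random walk}, Theor. Math. Phys. \textbf{90}, 219 (1992).

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, New York, 1971).

\bibitem{BL} S. Bobkov and M. Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc. \textbf{261}, no.~1259 (2019).

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. II}, Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{34}, 33 (1976).

\end{thebibliography}

\end{document}
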